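# Turnover and Memory Thresholds for Batched Network Formation with Two Weakly Separated Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who pairs workers in batches learns their latent types from joint output, and loses part of that knowledge whenever a worker leaves. Xu and Zhou (2025) propose an adaptive policy that estimates each batch separately, and their simulations suggest that turnover costs it only a few extra batches. This paper determines, in one family of weighted stochastic block models, how much turnover any policy can withstand and what is lost by keeping only batchwise estimates. There are two equally likely types, and a pair's success probability depends only on whether its types agree. Each of $n$ agents has at most $d$ tasks per batch, all with distinct partners, where $d\to\infty$ and $d=o(n)$. The complementarity is of order $d^{-1/2}$, so a batch has a constant signal-to-noise ratio $\lambda$. Production parameters are known, types are initially unknown, departures are exogenous, and the number of batches is arbitrary but fixed as $n$ grows.

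We prove two thresholds for $\lambda<1$. First, suppose that each agent leaves with probability $\rho$ after each batch. Then some policy captures, in some batch, a nonvanishing share of the oracle's advantage over random pairing if and only if $\rho<4\lambda/(1+\lambda)^2$. For every tenure distribution with unbounded support, we find the first batch in which this is possible, apart from a boundary case, and show that pairing by seniority attains it. Second, any policy that keeps $o(nd)$ bits about each batch captures a vanishing share, even without turnover. This covers the policy of Xu and Zhou run at fixed numerical precision. Without turnover, both the constant $1$ in the condition $\lambda<1$ and the order $nd$ are sharp.

## 1 Introduction

Organizations that assign people to pairs rarely keep the same people for long. Sales teams lose and hire agents, students change classes, and platform users come and go. A decision maker who learns from pairwise outcomes gains information with each batch of assignments and loses some with each departure. Workload limits prevent her from speeding up the learning by studying a few agents intensively.

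Xu and Zhou (2025) formulate this learning problem as a batched bandit built on a weighted stochastic block model (WSBM). Their Hybrid Greedy-Thompson (HGT) algorithm reduces each batch to variational estimates and combines these across batches. Their asymptotic theory fixes the production parameters and lets the workload grow, so that a single batch becomes highly informative about types. In their simulations, turnover slows the algorithm without stopping it. We ask how far batchwise estimation and robustness to turnover extend when information must be accumulated over several batches.

We answer both questions in a model where all learning passes through the network. The two types are equally productive on average, and agents do slightly better with partners of their own type. Performance is measured by the *gain*, the share of the oracle's advantage over random pairing that a policy achieves. The signal-to-noise ratio of one batch is $\lambda$. All limits are taken as the pool and the workload grow, from an uninformed start and with the number of batches fixed.

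The first result concerns turnover. From the tenure distribution we construct a number $\Lambda_t$, the *effective tenure* over $t$ batches. If $\lambda\Lambda_t<1$, every policy has vanishing gain in batch $t+1$. If $\lambda\Lambda_t>1$, a policy that groups agents by hiring date has gain bounded away from zero. For a constant departure rate $\rho$ and $\lambda<1$, this yields the critical rate

$$\rho_c=\frac{4\lambda}{(1+\lambda)^2}.$$

The wait for the first gain diverges like $(\rho_c-\rho)^{-1/2}$ as $\rho$ rises to $\rho_c$. The choice of network matters: exploration by random pairing already fails at $\rho=2\lambda/(1+\lambda)$, about half the critical rate when $\lambda$ is small.

The second result concerns what is retained from a batch of $m$ outcomes. If $\lambda<1$, every policy that keeps $o(m)$ bits per batch has vanishing gain, even without turnover. With raw outcomes and no turnover, any number of learning batches above $1/\lambda$ suffices. A better batchwise estimator or updating rule therefore cannot close the gap. Storage must be proportional to the size of the data.

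The main difficulty is adaptivity. A policy can use one batch to decide, in exponentially many ways, on which agents the next batch should concentrate. We prove a bound on the posterior that covers all of these choices at once and is preserved from one batch to the next.

#### Related literature

The closest work on adaptive pairing is Giraud et al. (2019). They determine the optimal regret in a two-community model with a cap on each agent's matches, up to multiplicative constants, and relate it to the Kesten–Stigum threshold. Their policies are fully sequential and their agents do not leave at random. Our question requires the exact constant at which the whole oracle advantage is lost. Johari et al. (2021) study workers with finite lifetimes who are matched to jobs of known type. Xu and Zhou (2026) extend their framework, show under regularity conditions that batchwise fitting loses no asymptotic information about production parameters, and treat turnover by simulation. Our memory bound concerns information about types under weak separation, and does not contradict that result.

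For networks that do not depend on outcomes, the information-percolation inequalities of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) give sharp impossibility results. Behne and Reeves (2022) study rank-one estimation with group-dependent noise, and Ghasemian et al. (2016) derive thresholds for exogenous dynamic networks by the cavity method. Our Proposition 1 is an impossibility criterion for networks chosen from earlier outcomes. The factor $4$ in $\rho_c$ comes from Hardy's inequality, as does the threshold $1/4$ for uniformly grown random graphs (Shepp, 1989; Bollobás et al., 2005).

Memory lower bounds for learning include Raz (2016) and, for planted structures and batched streams, Garg et al. (2026) and the preprint *Memory-Sample Tradeoffs in High-Dimensional Statistics* (2027). To our knowledge, neither the turnover threshold nor a bound of order $m$ valid for every $\lambda<1$ has appeared in this literature.

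Several ingredients of the proofs are borrowed. Truncated second moments are standard in community detection (e.g., Banks et al., 2016). The covering of the cube follows the mean-field analysis of Basak and Mukherjee (2017). The use of small overlaps to obtain uniformity over exponentially many choices is related to Subag (2018). The positive results use self-avoiding paths, following Massoulié (2014) and Hopkins and Steurer (2017).

Section 2 describes the model, Section 3 states the results, and Section 4 gives the policy that attains the thresholds. Section 5 concludes. All proofs are in Appendix A.

## 2 Online Network Formation with Turnover

### 2.1 Setup

There are $n$ positions, each occupied by one agent at a time. Agent $i$ has a latent type $Z_i\in\{-1,+1\}$, and types are independent and uniform. In batch $t$, the decision maker forms a simple graph $A_t$ on the current agents with all degrees at most $d$. Thus a pair is formed at most once per batch, as in Xu and Zhou (2025, Section 5.2), and a batch has at most $m=nd/2$ tasks. We take $nd$ to be even and identify a graph with its edge set and its adjacency matrix.

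**Assumption 1 (Weak Complementarity).** As $n\to\infty$, $d\to\infty$ and $d=o(n)$. Given the types and the past, the outcomes $Y_{t,e}$ of the pairs $e=\{i,j\}\in A_t$ are independent Bernoulli variables with means

$$\theta_0+\varepsilon v\,Z_iZ_j,\qquad v=\sqrt{\theta_0(1-\theta_0)},\qquad \varepsilon=\sqrt{\lambda/d},$$

where $\theta_0\in(0,1)$ and $\lambda>0$ are fixed and known.

**Assumption 2 (Exogenous Turnover).** The first $n$ agents are hired in batch 1. Agent $i$ serves $L_i\in\{1,2,\dots,\infty\}$ batches and is then replaced by a new agent. Tenures are i.i.d. and independent of types and production shocks, and $S_k\equiv\mathrm{Prob}(L_i\ge k)>0$ for every $k$. A departure is observed when it occurs.

**Remark 2.1.** Assumption 1 allows the logarithmic workloads of Xu and Zhou (2025), but lets the complementarity shrink so that a batch has bounded information per agent. This scale is of practical size. In their two-type simulation, $d=24$, the mean success probability is $0.235$, and $(\theta_{11}+\theta_{22}-2\theta_{12})/4=0.105$, which corresponds to $\lambda\approx1.5$. That design also makes one type more productive on average. An agent's own success count is then informative, and our theorems do not apply.

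### 2.2 Policies and Gains

**Assumption 3 (Pre-determined Policy).** The network $A_t$ is a function of the outcomes and departures observed before batch $t$ and of an independent random seed.

The *gain* of a policy in batch $t$ is

$$G_t=\frac1m\,\mathbb E\sum_{\{i,j\}\in A_t}Z_iZ_j .$$

When all $m$ tasks are assigned, expected output is $m(\theta_0+\varepsilon vG_t)$. Random pairing has gain $0$, and an oracle who knows the types has gain $1-o(1)$. Write $G_t^*$ for the supremum of $G_t$ over all policies. Additional restrictions, such as clipping or a minimum workload, can only lower it.

A policy has *$b$-bit summaries* if, after each batch $t$, it discards the outcomes and keeps a string $\zeta_t\in\{0,1\}^b$. This string may be any function of those outcomes and of everything retained so far. Earlier summaries, earlier networks, the departure record and the seed are retained free of charge.

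## 3 Asymptotic Results

Assumptions 1–3 hold throughout. Limits are taken as $n\to\infty$ with $t$ fixed.

### 3.1 The Turnover Threshold

We begin with a criterion stated in terms of the accumulated network. Matrices are indexed by all agents, including those who have left, and $\|\cdot\|$ is the operator norm.

**Proposition 1.** *Fix $t\ge1$, $\kappa\in(0,1)$ and a sequence of policies. For each $s\le t$, let $B_s$ be a set of agents determined by the seed, all tenures, and the outcomes before batch $s$, with $\mathbb E|B_s|=o(n)$. Let $\tilde A_s$ be $A_s$ with the edges meeting $B_s$ removed. If*

$$\varepsilon^2\|\tilde A_1+\dots+\tilde A_t\|\le1-\kappa\quad\text{almost surely},$$

*then $G_{t+1}\to0$.*

The decision maker would like to make this norm large by connecting agents who will stay for a long time, but she does not know who they are. The best she can do is described by the matrix

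$$\Gamma_t=\left(\sqrt{S_{\max(k,l)}/S_{\min(k,l)}}\right)_{k,l=1}^t .$$

Define the *effective tenure* $\Lambda_t$ as its largest eigenvalue. Equivalently, $\Lambda_t$ is the smallest constant for which the Hardy-type inequality

$$\mathbb E\Big(\sum_{k\le \min(L_i,t)}w_k\Big)^2\le\Lambda_t\,\mathbb E\sum_{k\le\min(L_i,t)}w_k^2$$

holds for all $w\in\mathbb R^t$. It is nondecreasing in $t$, with $\Lambda_1=1$. Without turnover, $\Lambda_t=t$.

**Theorem 1.** *Fix $t\ge1$.*

*(i) If $\lambda\Lambda_t<1$, then $G^*_{t+1}\to0$.*

*(ii) If $\lambda\Lambda_t>1$, then Algorithm 1 below, with a sufficiently large constant $J$, forms a $d$-regular network in every batch and has $\liminf G_{t+1}>0$.*

The learning networks of Algorithm 1 ignore outcomes and depend only on hiring dates. Outside the boundary case $\lambda\Lambda_t=1$, which we leave open, adapting them to outcomes therefore cannot advance the first gain by even one batch. For a constant departure rate, the threshold has a closed form.

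**Corollary 1.** *Let $\lambda<1$ and $S_k=(1-\rho)^{k-1}$ with $\rho\in(0,1)$. Put $\rho_c=4\lambda/(1+\lambda)^2$.*

*(i) If $\rho\ge\rho_c$, then $G_t^*\to0$ for every $t$.*

*(ii) If $\rho<\rho_c$, let $a=\sqrt{1-\rho}$, $\varphi=\arccos\frac{2-\rho-\lambda\rho}{2a}$, and*

$$T^*=\frac1\varphi\left(\pi-2\arctan\frac{a\sin\varphi}{1-a\cos\varphi}\right).$$

*Then $G_t^*\to0$ for $t<T^*$, and $\liminf G_t^*>0$ for $t>T^*$. As $\rho\uparrow\rho_c$,*

$$T^*\sim\frac{\pi(1-\lambda)}{(1+\lambda)\sqrt{\lambda(\rho_c-\rho)}} .$$

*(iii) Suppose that $A_1,\dots,A_t$, viewed as graphs on positions, depend only on the seed, as under random pairing. If $\rho\ge2\lambda/(1+\lambda)$, then $G_{t+1}\to0$, however $A_{t+1}$ is chosen.*

For example, take $\lambda=0.1$. The first nonvanishing gain is available in batch 14 when $\rho=0.1$, in batch 41 when $\rho=0.3$, and in no fixed batch when $\rho\ge0.331$. Random exploration fails for all $\rho\ge0.182$.

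**Remark 3.1.** Mean tenure does not determine the threshold. If $S_{k+1}/S_k\to1$, then for large $t$ the matrix $\Gamma_t$ has arbitrarily large principal submatrices with all entries close to one, so $\Lambda_t\to\infty$. A gain is then eventually possible for every $\lambda>0$, even if most agents leave after one batch.

### 3.2 The Memory Threshold

We next restrict what the decision maker carries from one batch to the next.

**Theorem 2.**

*(i) If $\lambda<1$ and $b=o(m)$, then every sequence of policies with $b$-bit summaries has $G_t\to0$ for every $t$.*

*(ii) If $\lambda>1$, some policy with $n$-bit summaries has $\liminf G_2>0$.*

*(iii) If $\lambda\Lambda_t>1$, then for every $\gamma>0$, some policy with summaries of at most $\gamma m$ bits has $\liminf G_{t+1}>0$.*

For policies with short summaries, the threshold is thus $\lambda=1$ for every tenure distribution, and additional batches do not lower it. The HGT algorithm uses a batch only through one type probability per agent and a bounded number of parameter estimates and standard errors. If each is stored with $o(d)$ bits, for instance in a fixed floating-point format, part (i) applies. It still applies if the variational estimates are replaced by exact posterior marginals, or by $o(d)$ draws from the joint posterior, and if earlier summaries are used as priors.

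## 4 Seniority-Based Network Formation Algorithm

The policy keeps the earliest hires working with one another, so that their network becomes denser as their number falls. It then acts on one draw from their joint posterior. This is Thompson sampling in the types, as in HGT, but the draw uses the pooled outcomes of all learning batches. We call the agents hired in batch 1 *founders*.

**Algorithm 1 (Seniority Pairing).**

**Require:** the number $t$ of learning batches and an integer $J\ge2$.

Put $\bar n=J(d+1)$ and form $\lfloor n/\bar n\rfloor-1$ groups of $\bar n$ positions. Give the remaining positions a fixed $d$-regular network. In each group, proceed as follows.

- *Step 1: Learning.* In each batch $s\le t$, sort the agents by hiring date, breaking ties by position. Cut the list into $J$ blocks of size $d+1$ and pair every two members of a block. Call a block *pure* if all of its members are founders.

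- *Step 2: Sampling.* Draw $\tilde Z$ from the joint posterior of the founders' types given the outcomes of the pure blocks.

- *Step 3: Matching.* In batch $t+1$, if at least $2(d+1)$ founders remain, select that many uniformly at random and arrange them at random into $d+1$ ordered couples. For every two couples $(i,i')$ and $(j,j')$, compute $(\tilde Z_i-\tilde Z_{i'})(\tilde Z_j-\tilde Z_{j'})$. Form the pairs $\{i,j\},\{i',j'\}$ if it is positive and $\{i,j'\},\{i',j\}$ if it is negative, and use a fair coin if it is zero. Cut the unselected positions, in order, into blocks of size $d+1$ and pair within blocks.

Every agent receives exactly $d$ tasks in every batch. Step 2 can be carried out by enumerating $2^{\bar n}$ type vectors, a number polynomial in $n$ when $d=O(\log n)$. The algorithm is designed to attain the threshold, and we do not claim that the size of its gain is optimal.

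## 5 Conclusion

With two weakly separated types of equal average productivity, turnover can prevent every batched policy from improving on random pairing. The boundary is set by the effective tenure, and pairing by seniority reaches it. When a single batch has $\lambda<1$, reaching the boundary also requires storage proportional to the number of outcomes, which rules out policies built on a few finite-precision estimates per agent.

The results concern an uninformed start and a fixed number of batches. They do not cover horizons that grow with the pool, or an initial workforce whose types are known. Those cases, the optimal size of the gain above the threshold, and models with more types remain open.

## A Proofs

### A.1 Preliminaries

Consider batches $1,\dots,t+1$. Index potential agents by position and hiring batch, so that there are $N=n(t+1)$ of them. Those never hired are isolated nodes. For $\sigma,\sigma'\in\{\pm1\}^N$, write $\tau$ for their coordinatewise product, and write $\sigma_e=\sigma_i\sigma_j$ for $e=\{i,j\}$. The Euclidean norm is $|\cdot|$.

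A *region* is a nonempty closed convex subset of $\mathcal C=[-1,1]^N$. For a region $\mathcal K$ and a positive semidefinite matrix $M$, put

$$\mathcal I_M(\mathcal K)=\tfrac12\min_{x\in\mathcal K}x^\top Mx .$$

The letter $A$ denotes a simple graph with degrees at most $d$. Statements hold for all sufficiently large $n$. This threshold and all $o(\cdot)$ terms are uniform over the graphs, priors, matrices and regions involved. Constants may depend on the fixed model parameters, on $t$ and on $\kappa$.

Besides Hoeffding's inequality, we use two standard results.

- *Sudakov's inequality* (Vershynin, 2018, Section 7.4). Let $X\subset\mathbb R^N$ be bounded and let $w=\mathbb E\sup_{x\in X}\xi^\top x$, with $\xi$ standard normal. Then $X$ is covered by at most $\exp(Cw^2/u^2)$ closed balls of radius $u$, for an absolute constant $C$.

- *Talagrand's inequality* (Talagrand, 1995, Theorem 4.1.1). If $Q$ is a product measure on $\{0,1\}^k$ and $H\subset[0,1]^k$ is closed and convex, then $Q(H)\,Q\{y:\operatorname{dist}(y,H)\ge u\}\le e^{-u^2/4}$.

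**Lemma 1.**

*(a) If $D$ is symmetric with $\|D\|_F^2=o(N)$, then $\mathcal C$ is covered by $e^{o(N)}$ regions on each of which $x^\top Dx$ varies by $o(N)$.*

*(b) For fixed $\gamma>0$, the set $\{x\in\mathcal C:|x^\top Ax|\ge\gamma Nd\}$ is covered by $e^{o(N)}$ regions on each of which $|x|^2\ge\gamma N/2$.*

*(c) Let $0\preceq M\preceq2I$ and $\delta\in(0,1)$. There is a family of at most $(3/\delta)^N$ regions such that every region $\mathcal K$ lies in a member $\mathcal K'$ with $\mathcal I_M(\mathcal K')\ge\mathcal I_M(\mathcal K)-8\delta N$.*

*(d) The uniform measure on $\{\pm1\}^N$ gives a region $\mathcal K$ mass at most $e^{-\mathcal I_I(\mathcal K)}$.*

*Proof.* (a) Let $\|D\|_F^2\le\eta^4N$ with $\eta\to0$. The set $D\mathcal C$ has $w=\mathbb E\|D\xi\|_1\le\eta^2N$, so it is covered by $\exp(C\eta^2N)$ balls of radius $\eta\sqrt N$. Take their nonempty preimages in $\mathcal C$. For $x,x'$ in one preimage,

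$$|x^\top Dx-x'^\top Dx'|=|(x+x')^\top D(x-x')|\le4\eta N.$$

(b) Apply (a) to $A/d$, which has $\|A/d\|_F^2\le N/d$. Keep the regions that meet the set, and use $|x^\top Ax|\le d|x|^2$.

(c) For $x\in\mathcal C\cap(\delta\mathbb Z)^N$, let $\mathcal K_x=\{z\in\mathcal C:x^\top M(z-x)\ge-6\delta N\}$. If $x_*$ attains $\mathcal I_M(\mathcal K)$, then $x_*^\top M(z-x_*)\ge0$ on $\mathcal K$. Choose a grid point $x$ with $|x-x_*|\le\delta\sqrt N$. Then $|(x-x_*)^\top Mz|\le2\delta N$ and $|x^\top Mx-x_*^\top Mx_*|\le4\delta N$, so $\mathcal K\subset\mathcal K_x$. For $z\in\mathcal K_x$, convexity gives

$$\tfrac12z^\top Mz\ge\tfrac12x^\top Mx-6\delta N\ge\mathcal I_M(\mathcal K)-8\delta N.$$

(d) With $M=I$, the region lies in $\{z:x_*^\top z\ge|x_*|^2\}$. Apply Hoeffding's inequality. ∎

Now consider one batch on a fixed graph $A$. Let $Q$ be the law of independent Bernoulli$(\theta_0)$ outcomes on its edges, and let $\ell_\sigma(y)$ be the likelihood ratio with respect to $Q$ when the types are $\sigma$. For binary $y$,

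$$\ell_\sigma(y)=\prod_{e\in A}\Big(1+\varepsilon\sigma_e\frac{y_e-\theta_0}{v}\Big),\qquad \mathbb E_Q[\ell_\sigma\ell_{\sigma'}]=\prod_{e\in A}(1+\varepsilon^2\tau_e)\le e^{\varepsilon^2\tau^\top A\tau/2}.\tag{A.1}$$

Extend $\ell_\sigma$ to $y\in[0,1]^A$ by making $\log\ell_\sigma$ affine. Then $\ell_\sigma$ and $\ell_\sigma\ell_{\sigma'}$ are convex in $y$. The coefficient of $y_e$ in $\log\ell_\sigma$ is

$$\operatorname{logit}(\theta_0+\varepsilon v\sigma_e)-\operatorname{logit}\theta_0=\varepsilon\sigma_e/v+O(\varepsilon^2).$$

Since $\varepsilon^2\|y-y'\|_1\le\lambda\sqrt{N/d}\,|y-y'|$, it follows that

$$\log\frac{\ell_\sigma(y)}{\ell_\sigma(y')}=\frac\varepsilon v\sum_{e\in A}(y_e-y_e')\sigma_e+o(N)\quad\text{when }|y-y'|^2=o(Nd).\tag{A.2}$$

For a prior $\mu$ on $\{\pm1\}^N$, let $g(y)=\sum_\sigma\mu(\sigma)\ell_\sigma(y)$. The outcomes have law $P=gQ$, and the posterior is $\mu_y(\sigma)=\mu(\sigma)\ell_\sigma(y)/g(y)$. For any $\alpha>0$ and any event $E$,

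$$P(g\le e^{-\alpha N})\le e^{-\alpha N},\qquad P(E)\le e^{\lambda N/4}Q(E)^{1/2}.\tag{A.3}$$

The first bound follows from $P=gQ$, and the second from (A.1) and Cauchy–Schwarz.

**Lemma 2.** *Let $H_1,\dots,H_r\subset[0,1]^A$ be closed and convex with $Q(H_j)\ge1/2$. With $P$-probability at least $1-e^{-N}$, every $H_j$ contains a point $y_j$ with*

$$|y-y_j|^2\le4\log(2r)+4(\lambda+2)N.$$

*Proof.* By Talagrand's inequality and a union bound, the exceptional event has $Q$-probability at most $e^{-(\lambda+2)N}$. Apply (A.3). ∎

### A.2 Proof of Proposition 1

We track the following property of the posterior. Call $\mu$ *$(M,\delta,c)$-diffuse* if, for every region $\mathcal K$, there is a set $\Omega\subset\{\pm1\}^N$ with

$$\mu(\Omega^c)\le e^{-cN},\qquad \mu^{\otimes2}(\sigma,\sigma'\in\Omega,\ \tau\in\mathcal K)\le e^{\delta N-\mathcal I_M(\mathcal K)}.$$

The set $\Omega$ may depend on $\mathcal K$. By Lemma 1(d), the uniform measure is $(I,\delta,c)$-diffuse for all $\delta,c>0$.

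In Lemmas 3–5, $M$ and $M'$ are symmetric matrices with eigenvalues in $[\kappa,2]$. *Condition $(\delta,c)$* means that $\mu$ is $(M,\delta,c)$-diffuse and that

$$|x^\top(M-\varepsilon^2A-M')x|\le\delta N\quad\text{for all }x\in\mathcal C.$$

**Lemma 3.** *Under Condition $(\delta,c)$, for every region $\mathcal K$ there is a set $\Omega_{\mathcal K}$ with $\mu(\Omega_{\mathcal K}^c)\le e^{-cN/2}$ such that*

$$\Phi_{\mathcal K}(y)\equiv\sum_{\sigma,\sigma'\in\Omega_{\mathcal K},\ \tau\in\mathcal K}\mu(\sigma)\mu(\sigma')\ell_\sigma(y)\ell_{\sigma'}(y)$$

*satisfies $\mathbb E_Q\Phi_{\mathcal K}\le e^{2\delta N-\mathcal I_{M'}(\mathcal K)}$.*

*Proof.* Intersect $\mathcal K$ with the regions of Lemma 1(a) for $\varepsilon^2A$. Apply diffuseness to each nonempty piece, and let $\Omega_{\mathcal K}$ be the intersection of the $e^{o(N)}$ resulting sets. Let $x$ minimize $x^\top Mx$ on a piece. By (A.1), that piece contributes at most

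$$\exp\big(\delta N-\tfrac12x^\top(M-\varepsilon^2A)x+o(N)\big)\le\exp\big(\tfrac32\delta N-\mathcal I_{M'}(\mathcal K)+o(N)\big).$$

Sum over the pieces. ∎

The next lemma shows that moving the data by $O(\sqrt N)$, in any direction, cannot substantially lower the likelihood of a typical posterior draw.

**Lemma 4.** *For all $\alpha,R>0$ there is $\delta_0>0$ with the following property. For every $c_0>0$ there is $c_1>0$ such that, under Condition $(\delta_0,c_0)$, with $P$-probability at least $1-e^{-c_1N}$,*

$$\mu_y\{\sigma:\ell_\sigma(y)>e^{\alpha N}\ell_\sigma(y')\}\le e^{-c_1N}\quad\text{for all }y'\in[0,1]^A\text{ with }|y-y'|^2\le RN.$$

*Proof.* Put $\gamma=\min\{1,\alpha^2v^2/(4\lambda R)\}$ and $\delta_0=\kappa\gamma/16$. Define

$$q(y)=\mu_y^{\otimes2}(\tau^\top A\tau\ge\gamma Nd).$$

The regions of Lemma 1(b) satisfy $\mathcal I_{M'}(\mathcal K)\ge\kappa\gamma N/4=4\delta_0N$. Apply Lemma 3 to each, and use $\mathbb E_P\mu_y=\mu$, to obtain

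$$\mathbb E_Pq\le2\sum_{\mathcal K}\mu(\Omega_{\mathcal K}^c)+P(g\le e^{-\delta_0N})+e^{\delta_0N}\sum_{\mathcal K}\mathbb E_Q\Phi_{\mathcal K}\le e^{-\min(c_0/2,\,\delta_0)N+o(N)}.$$

By Markov's inequality, for some $c_2>0$ we have $q(y)\le e^{-c_2N}$ with $P$-probability at least $1-e^{-c_2N}$.

Fix such a $y$ and any admissible $y'$, and let $B$ be the set in the statement. If $\mu_y(B)>0$, let $\nu=\mu_y(\cdot\mid B)$. By (A.2) and Cauchy–Schwarz,

$$\frac{\alpha N}2\le\frac\varepsilon v\sqrt{RN}\,\Big(\sum_{e\in A}(\mathbb E_\nu\sigma_e)^2\Big)^{1/2}.$$

Hence $\mathbb E_{\nu^{\otimes2}}[\tau^\top A\tau]=2\sum_e(\mathbb E_\nu\sigma_e)^2\ge2\gamma Nd$. Since $\tau^\top A\tau\le Nd$, this implies $\nu^{\otimes2}(\tau^\top A\tau\ge\gamma Nd)\ge\gamma$. Therefore $\gamma\mu_y(B)^2\le q(y)$, and $c_1=c_2/3$ suffices. ∎

**Lemma 5.** *For all $\delta\in(0,1)$ and $c>0$ there is $\delta_0>0$ with the following property. For every $c_0>0$ there is $c'>0$ such that, under Conditions $(\delta,c)$ and $(\delta_0,c_0)$, the posterior $\mu_y$ is $(M',12\delta,c')$-diffuse with $P$-probability $1-o(1)$.*

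*Proof.* It suffices to verify diffuseness, with $4\delta$ in place of $12\delta$, for the regions in the family of Lemma 1(c) for $M'$. For each such $\mathcal K$, take $\Omega_{\mathcal K}$ and $\Phi_{\mathcal K}$ from Lemma 3 under Condition $(\delta,c)$. Let $H_{\mathcal K}$ be the set of $y\in[0,1]^A$ satisfying

$$\Phi_{\mathcal K}(y)\le4e^{2\delta N-\mathcal I_{M'}(\mathcal K)},\qquad\sum_{\sigma\notin\Omega_{\mathcal K}}\mu(\sigma)\ell_\sigma(y)\le4e^{-cN/2}.$$

This set is closed and convex, and $Q(H_{\mathcal K})\ge1/2$ by Markov's inequality. By Lemma 2 there is $R=R(\delta)$ such that, with probability $1-o(1)$, every $H_{\mathcal K}$ contains a point $y_{\mathcal K}$ with $|y-y_{\mathcal K}|^2\le RN$.

Put $\alpha=\min(\delta/4,c/8)$, and take $\delta_0$ and $c_1$ from Lemma 4. With probability $1-o(1)$, the conclusion of that lemma also holds and $g(y)>e^{-\alpha N}$. Define

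$$\Omega'=\Omega_{\mathcal K}\cap\{\sigma:\ell_\sigma(y)\le e^{\alpha N}\ell_\sigma(y_{\mathcal K})\}.$$

Then, simultaneously for all $\mathcal K$ in the family,

$$\mu_y(\Omega'^c)\le e^{-c_1N}+4e^{2\alpha N-cN/2}\le e^{-c_1N}+4e^{-cN/4}$$

and

$$\mu_y^{\otimes2}(\sigma,\sigma'\in\Omega',\ \tau\in\mathcal K)\le e^{4\alpha N}\Phi_{\mathcal K}(y_{\mathcal K})\le e^{4\delta N-\mathcal I_{M'}(\mathcal K)}.$$

Any positive $c'<\min(c_1,c/4)$ suffices. ∎

*Proof of the proposition.* Let $\mu_s$ be the law of the types given the seed, all tenures, and the outcomes through batch $s$. Then $\mu_0$ is uniform. Both $A_s$ and $\tilde A_s$ are determined by the variables on which $\mu_{s-1}$ conditions. Thus $\mu_s$ arises from $\mu_{s-1}$ by the one-batch update above with $A=A_s$.

Put $M_s=I-\varepsilon^2(\tilde A_1+\dots+\tilde A_s)$. The operator norm is monotone on entrywise nonnegative matrices, so each $M_s$ has eigenvalues in $[\kappa,2]$. For $x\in\mathcal C$,

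$$|x^\top(M_{s-1}-\varepsilon^2A_s-M_s)x|\le2\lambda|B_s|=o_P(N).$$

We claim that, for every $s\le t$ and $\delta>0$, there is $c>0$ such that $\mu_s$ is $(M_s,\delta,c)$-diffuse with probability $1-o(1)$. This holds for $s=0$. Assume it for $s-1$ and fix $\delta\in(0,1)$. Obtain $c$ from the claim, then $\delta_0$ from Lemma 5, and then $c_0$ from the claim at $\delta_0$. Lemma 5 gives the claim for $s$ at $12\delta$. Since $\delta$ is arbitrary, the induction is complete.

Fix $\gamma>0$ and use the claim with $s=t$ and $\delta=\kappa\gamma/8$. By Lemma 1(b), with probability $1-o(1)$,

$$\mu_t^{\otimes2}(\tau^\top A_{t+1}\tau\ge\gamma Nd)\le e^{o(N)}\big(2e^{-cN}+e^{-\kappa\gamma N/8}\big)=o(1).$$

On this event, Cauchy–Schwarz gives

$$\Big(\frac1m\sum_{e\in A_{t+1}}\mathbb E_{\mu_t}\sigma_e\Big)^2\le\frac{\mathbb E_{\mu_t^{\otimes2}}[\tau^\top A_{t+1}\tau]}{2m}\le\gamma(t+1)+o(1).$$

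The quantity in parentheses is bounded by one in absolute value and has mean $G_{t+1}$. Let $\gamma\downarrow0$. ∎

### A.3 Proof of Theorem 1

Write $\Lambda=\Lambda_t$. Let $u$ be the positive unit eigenvector of $\Gamma_t$ for $\Lambda$, and put

$$w_k=\frac{u_k}{\sqrt{S_k}},\qquad z_i=\sum_{k\le\min(L_i,t)}w_k .$$

The entries of $\Gamma_t$ equal $S_{\max(k,l)}/\sqrt{S_kS_l}$. Hence, for $k\le t$,

$$\mathbb E[z_i\mid L_i\ge k]=\sum_{l\le t}\frac{S_{\max(k,l)}}{S_k}w_l=\Lambda w_k,\qquad\mathbb Ez_i^2=\Lambda,\qquad\sum_{k\le t}S_kw_k^2=1.\tag{A.4}$$

*Proof of Part (i).* If batch $s\le t$ is the $k$th batch served by agent $i$, set $p_{is}=z_i/w_k$. These weights are positive and bounded by a constant. Summing over the batches in which $i$ is present gives

$$\sum_{s\le t}1/p_{is}\le1.\tag{A.5}$$

Condition on the seed and on everything observed before batch $s$, which fixes $A_s$. The tenures of the current agents remain independent, each conditioned only on having lasted so far. By (A.4), their weights $p_{js}$ are independent with mean $\Lambda$.

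Choose $\eta>0$ with $\lambda(\Lambda+\eta)<1$, and let

$$B_s=\Big\{i:\sum_jA_s(i,j)\,p_{js}>d(\Lambda+\eta)\Big\}.$$

Hoeffding's inequality gives $\mathbb E|B_s|\le ne^{-cd}=o(n)$ for some $c>0$. For any vector $x$, the inequality $2|x_ix_j|\le x_i^2p_{js}/p_{is}+x_j^2p_{is}/p_{js}$ yields

$$|x^\top\tilde A_sx|\le\sum_i\frac{x_i^2}{p_{is}}\sum_j\tilde A_s(i,j)\,p_{js}\le d(\Lambda+\eta)\sum_i\frac{x_i^2}{p_{is}},$$

where $i$ ranges over the agents present in batch $s$. Summing over $s$ and using (A.5) gives $\varepsilon^2\|\sum_{s\le t}\tilde A_s\|\le\lambda(\Lambda+\eta)<1$. Proposition 1 therefore applies to every sequence of policies. ∎

*Proof of Part (ii).* Choose $J$ so that $\lambda\Lambda(1-2|w|^2/J)>1$ and $JS_{t+1}\ge4$. Work in one group. The positive constants $c,C$ below may depend on $J$ and may change from line to line.

*Step 1: the founders' network.* For two founders $i,j$, let $V_{ij}$ be $\varepsilon^2$ times the number of learning batches in which they share a pure block, and set $V_{ii}=0$. Put $\chi=\|V\|\le\lambda t$. Let $F$ be the set of founders present in batch $t+1$.

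With probability $1-o(1)$, batch $s$ has at least $JS_s-2$ pure blocks. Given the departures before batch $s$, the $z_i$ in a pure block are independent with mean $\Lambda w_s$. Each such block therefore contributes $\lambda(d+1)(\Lambda^2w_s^2+o_P(1))$ to $z^\top Vz$. By (A.4),

$$\chi\ge\frac{z^\top Vz}{|z|^2}\ge\lambda\Lambda\Big(1-\frac{2|w|^2}J\Big)-o_P(1).$$

Thus, for some constant $c_0>0$, the following holds with probability $1-o(1)$: $\chi\ge1+c_0$, and every block of batch 1 has at least $S_{t+1}d/2+1$ members in $F$. In particular, $|F|\ge2(d+1)$. Condition on tenures with these properties.

The entries of $V$ are at most $C/\bar n$, and its rows have norm at most $C/\sqrt{\bar n}$. Writing $V^k=VV^{k-2}V$ for $k\ge2$, we obtain

$$(V^k)_{ij}\le C\chi^k/\bar n\quad\text{for all }k\ge1\text{ and all }i,j.\tag{A.6}$$

Let $\xi$ be a nonnegative unit eigenvector for $\chi$. Then $\xi_i=(V\xi)_i/\chi\le C/\sqrt{\bar n}$, so $\sum_i\xi_i\ge c\sqrt{\bar n}$. Also $\sum_{i\in F}V_{ij}\ge\lambda S_{t+1}/2$ for every founder $j$, so

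$$\sum_{i\in F}\xi_i=\chi^{-1}\sum_j\xi_j\sum_{i\in F}V_{ij}\ge c\sqrt{\bar n}.$$

For even $k$, the matrix $V^k$ is positive semidefinite, and therefore

$$\sum_{i,j\in F}(V^k)_{ij}\ge c\,\bar n\chi^k.\tag{A.7}$$

*Step 2: a statistic correlated with $Z_iZ_j$.* Let $k=O(\log\bar n)$ be the least even integer with $\chi^k\ge\bar n$. For $i\ne j$, let $\mathcal P_{ij}$ be the set of self-avoiding paths with $k$ edges from $i$ to $j$, and put $\omega_{ij}=\sum_{\pi\in\mathcal P_{ij}}\prod_{e\in\pi}V_e$.

Consider walks from $i$ to $j$ that visit the same node at two specified times. Applying (A.6) to the loop and to the rest of the walk bounds their total weight by $C\chi^k/\bar n^2$. Removing all such walks, and the terms with $i=j$, from (A.7) leaves

$$\sum_{i\ne j\in F}\omega_{ij}\ge c\,\bar n\chi^k-Ck^2\chi^k\ge \tfrac c2\,\bar n\chi^k.\tag{A.8}$$

Let $X_e$ be the sum of $\varepsilon(Y_{s,e}-\theta_0)/v$ over the batches in which $e$ lies in a pure block. Given $Z$, these variables are independent, with mean $V_eZ_e$ and second moment at most $(1+C\varepsilon)V_e$. Put $f_{ij}=\sum_{\pi\in\mathcal P_{ij}}\prod_{e\in\pi}X_e$. Since $k\varepsilon\to0$,

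$$\mathbb E[f_{ij}\mid Z]=\omega_{ij}Z_iZ_j,\qquad\mathbb Ef_{ij}^2\le2\sum_{\pi}\Big(\prod_{e\in\pi}V_e\Big)\sum_{\pi'}\prod_{e\in\pi'\setminus\pi}V_e .$$

Fix $\pi$. The term $\pi'=\pi$ contributes $1\le\chi^k/\bar n$ to the inner sum. Any other $\pi'$ has $h\ge1$ maximal runs of edges outside $\pi$. Its remaining edges form an initial segment of $\pi$ of length $p\ge0$, a final segment of length $q\ge0$, and $h-1$ other subpaths of $\pi$.

Given $h,p,q$, there are at most $(k+1)^{3(h-1)}$ choices for the ordered endpoints of those subpaths and the lengths of the outside runs. Each outside run then has fixed endpoints and length, so (A.6) applies to it. The paths $\pi'\neq\pi$ therefore contribute at most

$$\sum_{h\ge1}\ \sum_{p,q\ge0}(k+1)^{3(h-1)}\Big(\frac C{\bar n}\Big)^h\chi^{k-p-q}=O\Big(\frac{\chi^k}{\bar n}\Big),$$

because $\chi\ge1+c_0$ and $k^3/\bar n\to0$. Hence

$$\mathbb Ef_{ij}^2\le C\omega_{ij}\chi^k/\bar n.\tag{A.9}$$

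*Step 3: the gain.* Fix two couples $(i,i')$ and $(j,j')$. Put $\Delta(Z)=(Z_i-Z_{i'})(Z_j-Z_{j'})\in\{0,\pm4\}$, and let $\mathcal D$ denote the pure-block outcomes. The values of $\sum_eZ_e$ under the two candidate matchings differ by $\Delta(Z)$, and their sum has mean zero. The chosen matching thus has expected value

$$\tfrac12\mathbb E[\Delta(Z)\operatorname{sign}\Delta(\tilde Z)]=\tfrac18\mathbb E[\Delta(Z)\Delta(\tilde Z)]=\tfrac18\mathbb E\big[\mathbb E(\Delta(Z)\mid\mathcal D)^2\big].\tag{A.10}$$

The statistic $f_{ij}$ is a function of $\mathcal D$, and $\mathbb E[\Delta(Z)f_{ij}]=\omega_{ij}$. By Cauchy–Schwarz and (A.9), the value in (A.10) is at least $c\,\omega_{ij}\bar n/\chi^k$. The pair $(i,j)$ is uniform among distinct members of $F$, so by (A.8) this bound averages to at least a positive constant.

A group has $d(d+1)/2$ pairs of couples and $Jd(d+1)/2$ tasks. All other edges are chosen independently of the types and contribute zero. For tenures outside the event of Step 1, the contribution is still nonnegative by (A.10). The groups cover $n-o(n)$ positions, so $\liminf G_{t+1}>0$. ∎

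### A.4 Proof of Corollary 1

Put $a=\sqrt{1-\rho}$ and $a_c=(1-\lambda)/(1+\lambda)$, so that $\rho_c=1-a_c^2$. Here $\Gamma_t=(a^{|k-l|})$ is the matrix studied by Kac et al. (1953). Note also that $G_1^*=0$.

*Proof of Part (i).* Every row sum of $\Gamma_t$ is strictly below $(1+a)/(1-a)$, which is at most $1/\lambda$ when $a\le a_c$. Apply Theorem 1(i). ∎

*Proof of Part (ii).* Let $\psi(x)=\arctan\frac{a\sin x}{1-a\cos x}$. On $[0,\arccos a]$, this function increases from $0$ to $\pi/2-\arccos a$. Thus the equation $(t+1)x+2\psi(x)=\pi$ has a unique root $\varphi_t$ in that interval.

For $t\ge2$, the matrix $(1-a^2)\Gamma_t^{-1}$ is tridiagonal, with diagonal $(1,1+a^2,\dots,1+a^2,1)$ and off-diagonal entries $-a$. Put $u_k=\cos((k-\frac{t+1}2)\varphi_t)$. The equation for $\varphi_t$ gives $u_0=au_1$ and $u_{t+1}=au_t$, so $(u_1,\dots,u_t)$ is a positive eigenvector. Hence

$$\Lambda_t=\frac{1-a^2}{1+a^2-2a\cos\varphi_t}.$$

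This also holds for $t=1$, where $\cos\varphi_1=a$.

The angle $\varphi$ in the statement satisfies $\cos\varphi>a$, because $\lambda<1$, and

$$1-\cos\varphi=\frac{(1+\lambda)(1-a)(a-a_c)}{2a}>0.$$

It follows that $\lambda\Lambda_t-1$, $\varphi-\varphi_t$ and $t+1-T^*$ have the same sign, and Theorem 1 gives the dichotomy. As $\rho\uparrow\rho_c$, the last display gives $\varphi^2\sim\lambda(\rho_c-\rho)/a_c^2$, while $T^*\sim\pi/\varphi$. ∎

*Proof of Part (iii).* Repeat the proof of Theorem 1(i), now taking $p_{is}$ to be the number of batches among $1,\dots,t$ that agent $i$ serves. Then (A.5) holds. Conditional on the seed alone, the weights of the agents present in batch $s$ are independent across positions, with mean

$$\sum_{l\le t}(1-\rho)^{|l-s|}<\frac{2-\rho}\rho\le\frac1\lambda .$$

The argument applies with $\Lambda$ replaced by the largest of these $t$ means. ∎

### A.5 Proof of Theorem 2

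The key step is that one batch with $\lambda<1$ leaves all members of a very large family of unlikely sets unlikely.

**Lemma 6.** *Let $\lambda<1$, let $\mu$ be uniform, and let $\log r=o(Nd)$. For every $\gamma>0$ there is $c>0$ with the following property. If $B_1,\dots,B_r\subset\{\pm1\}^N$ satisfy $\mu(B_j)\le e^{-\gamma N}$, then $\max_j\mu_y(B_j)\le e^{-cN}$ with $P$-probability at least $1-e^{-cN}$.*

*Proof.* Call an event *overwhelming* if its $P$-probability is at least $1-e^{-cN}$ for some constant $c>0$. With $M=I$, $M'=I-\varepsilon^2A$ and $\kappa=1-\lambda$, every Condition $(\delta,c)$ holds. Lemma 4 is therefore available for all $\alpha$ and $R$.

Put $\alpha=\gamma/4$ and

$$H_j=\Big\{y\in[0,1]^A:\sum_{\sigma\in B_j}\mu(\sigma)\ell_\sigma(y)\le4e^{-\gamma N}\Big\}.$$

These sets are closed and convex, with $Q(H_j)\ge3/4$. On the overwhelming event $g(y)>e^{-\alpha N}$, any $y_j\in H_j$ gives

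$$\mu_y(B_j)\le\mu_y\{\sigma:\ell_\sigma(y)>e^{\alpha N}\ell_\sigma(y_j)\}+4e^{-\gamma N/2}.\tag{A.11}$$

*Step 1: families with $\log r=O(N)$.* Lemma 2 supplies points $y_j$ with $|y-y_j|^2=O(N)$. Lemma 4 and (A.11) then prove the claim for such families, for every $\gamma>0$.

Fix $\eta\in(0,1)$ and take the family of Lemma 1(c) with $M=I$ and $\delta=\eta/32$. Every region on which $|x|^2\ge\eta N$ lies in a member with $\mathcal I_I\ge\eta N/4$. Such members have $\mu$-mass at most $e^{-\eta N/4}$ by Lemma 1(d). Applying the case just proved to them shows that, for some $c_\eta>0$ and on an overwhelming event,

$$\mu_y(\mathcal K)\le e^{-c_\eta N}\quad\text{for every region }\mathcal K\text{ on which }|x|^2\ge\eta N.\tag{A.12}$$

*Step 2: general families.* Let $D(y)$ be the symmetric matrix with entries $\varepsilon(y_e-\theta_0)/(2v)$ on the edges of $A$ and zeros elsewhere. Consider the closed convex set

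$$H_0=\{y\in[0,1]^A:|D(y)x|\le C_0\sqrt N\text{ for all }x\in\mathcal C\}.$$

By convexity in $x$, the condition need only be checked at $x=\sigma\in\{\pm1\}^N$. For a unit vector $z$, the variable $z^\top D(y)\sigma$ is a linear combination of the $y_e-\theta_0$ whose squared coefficients sum to at most $\lambda/(2v^2)$. Apply Hoeffding's inequality, with a union bound over all $\sigma$ and over a $1/2$-net of the unit sphere of size at most $5^N$. For a large constant $C_0$, this gives $Q(H_0^c)\le e^{-(\lambda+2)N}$. By (A.3), $H_0$ is overwhelming.

Apply Lemma 2 to the sets $H_j\cap H_0$. On an overwhelming event, $y\in H_0$ and there are points $y_j\in H_j\cap H_0$ with $|y-y_j|^2=o(Nd)$, uniformly in $j$. The matrix $D_j=D(y)-D(y_j)$ then satisfies

$$\|D_j\|_F^2=o(N),\qquad x^\top D_jx\le2C_0\sqrt N\,|x|\quad\text{for }x\in\mathcal C.$$

By (A.2), every $\sigma$ in the set on the right of (A.11) has $\sigma^\top D_j\sigma\ge\alpha N-o(N)$. By Lemma 1(a), that set is covered by $e^{o(N)}$ regions on which $x^\top D_jx\ge\alpha N/2$, and hence on which $|x|^2\ge(\alpha/(4C_0))^2N$. These regions depend on $y$, but (A.12) holds for all regions simultaneously. Their total posterior mass is therefore exponentially small, and (A.11) completes the proof. ∎

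*Proof of Part (i).* Condition on the seed and all tenures, and let $\mu$ be uniform. Write $\zeta^s=(\zeta_1,\dots,\zeta_s)$. We prove the following by induction on $s\le t$. For every $\gamma>0$ there is $c>0$ such that, for any map $\zeta^s\mapsto B(\zeta^s)\subset\{\pm1\}^N$ whose values have $\mu$-mass at most $e^{-\gamma N}$,

$$\mathrm{Prob}\big(Z\in B(\zeta^s)\big)\le e^{-cN}.\tag{A.13}$$

The case $s=0$ is immediate. For $s\ge1$, fix a possible value $\zeta$ of $\zeta^{s-1}$. It determines the network $A_s$ and the map $y\mapsto\zeta_s(y)$. Define

$$p_\zeta(\sigma)=\sum_yQ(y)\,\ell_\sigma(y)\,\mathbf 1\{\sigma\in B(\zeta,\zeta_s(y))\}.$$

Lemma 6, applied to the $2^b$ sets $B(\zeta,\cdot)$, gives a constant $c_1>0$, independent of $\zeta$, with

$$\mathbb E_\mu\,p_\zeta=\mathbb E_P\,\mu_y\big(B(\zeta,\zeta_s(y))\big)\le2e^{-c_1N}.$$

Hence $B'(\zeta)=\{\sigma:p_\zeta(\sigma)>2e^{-c_1N/2}\}$ has $\mu$-mass at most $e^{-c_1N/2}$. Given $Z=\sigma$ and $\zeta^{s-1}=\zeta$, the outcomes of batch $s$ have law $\ell_\sigma Q$. Therefore

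$$\mathrm{Prob}\big(Z\in B(\zeta^s)\big)=\mathbb E\,p_{\zeta^{s-1}}(Z)\le2e^{-c_1N/2}+\mathrm{Prob}\big(Z\in B'(\zeta^{s-1})\big),$$

and the induction hypothesis yields (A.13).

The network $A_{t+1}$ is a function of $\zeta^t$. For fixed $\eta>0$, take $B(\zeta^t)=\{\sigma:|\sigma^\top A_{t+1}\sigma|\ge\eta Nd\}$. By Lemma 1(b) and (d), this set has $\mu$-mass at most $e^{-\eta N/5}$. All bounds are uniform in the seed and the tenures, so (A.13) gives $\limsup|G_{t+1}|\le\eta(t+1)$. Let $\eta\downarrow0$. ∎

*Proof of Part (ii).* Since $\Lambda_1=1$, Theorem 1(ii) applies with $t=1$. Step 3 of Algorithm 1 uses the outcomes only through $\tilde Z$, which takes at most $n$ bits. ∎

*Proof of Part (iii).* We may assume $\gamma\le1$. Run Algorithm 1 in only $\lfloor\gamma n/\bar n\rfloor-1$ groups, and give all other positions a fixed $d$-regular network. The raw outcomes of the active groups take at most $\gamma m$ bits per batch. The proof of Theorem 1(ii) applies to each active group, and these groups cover a fraction $\gamma-o(1)$ of the positions. ∎
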